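\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Bad}{\mathsf{Bad}}
\newcommand{\bad}{\mathsf{bad}}
\newcommand{\all}{\mathsf{all}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\fail}{\mathsf{fail}}
\newcommand{\hs}{\hat{\sigma}}

\title{Approximating Succinct Strategies in Safety Games:\\
Tight Bounds under Parameterised Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Geeraerts, Goossens and Stainer proved that minimising the number of states on which a winning strategy of a safety game must be specified is NP-complete. We determine how well this minimum can be approximated, in terms of the number $n$ of states of the controller. A ratio $\rho$ can be achieved in time $2^{n/\rho}$, up to a factor polynomial in the size of the game. We show that time $2^{o(n/\rho)}$ does not suffice, for any monotone and efficiently computable $\rho=o(n/\log n)$, unless W[1] has randomised fixed-parameter algorithms. Under this assumption, the threshold for polynomial time is therefore $\Theta(n/\log n)$. We then consider strategies represented with the help of an alternating simulation. For them the threshold is $\Theta(n)$ unless $\mathrm{FPT}=\mathrm{W[1]}$, so the guarantee given by antichains is optimal up to a constant factor.
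\end{abstract}

\section{Introduction}

In a safety game, a controller (Player $A$) and its environment (Player $B$) move a token through a finite graph, and $A$ must keep it away from a set of bad states. Finding a winning strategy is easy. The strategy must then be stored, and the obvious table has a line for each of the $n$ states of $A$. Geeraerts, Goossens and Stainer~\cite{GGS} (see also~\cite{GGNS}) studied two ways of shortening this table. A \emph{winning $\star$-strategy} omits some lines and wins however they are filled in. When the game comes with an alternating simulation $\unrhd$, a \emph{$\unrhd$-winning $\star$-strategy} only has to win when the omitted lines imitate the lines stored for larger states. They proved that minimising the number of lines is NP-complete in both cases, and that an antichain of states always suffices in the second.

NP-completeness does not say how close to the minimum an efficient algorithm can get. Ehlers~\cite{Ehl} showed that every constant ratio is NP-hard for a similar measure, the number of reachable $A$-states; Ehlers and Moldovan~\cite{EM} compared heuristics for that measure. More is known about the related problem of satisfying a monotone circuit with few true inputs~\cite{ABMP}. For circuits of size $N$, it is NP-hard within $2^{\log^{1-o(1)}N}$~\cite{DS}, and hard within $N^{1/3-\varepsilon}$ under an average-case conjecture~\cite{CNW}. Building on work of Marx~\cite{Marx}, Guruswami, Lin, Ren and Zheng~\cite{GLRZ} recently excluded fixed-parameter $N^{o(1)}$-approximations for it unless $\mathrm{FPT}=\mathrm{W[2]}$. We know of no earlier matching upper and lower bounds on the approximation ratio for succinct strategies.

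We give such bounds. For winning $\star$-strategies, a simple algorithm achieves the ratio $\rho$ on a game $G$ in time $2^{n/\rho}|G|^{O(1)}$. Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:approx}, is that \emph{the exponent $n/\rho$ is optimal up to a constant factor}. This holds for every monotone, efficiently computable $\rho=o(n/\log n)$, assuming that W[1] has no randomised fixed-parameter algorithms. In polynomial time one can thus achieve $\varepsilon n/\log n$ for each $\varepsilon>0$, but not $o(n/\log n)$. Lower bounds of this kind usually rest on probabilistically checkable proofs, which lose polylogarithmic factors in the exponent (see~\cite{BLP}). Our reduction, given in Section~\ref{sec:gap}, does not use them.

As an example, take three variables that must receive pairwise different values in $\{1,2\}$. If $B$ names two variables and asks for their values, then $A$ can always answer, although no solution exists. However, some variable gets the value $1$ in one answer and $2$ in another. Our games turn such disagreements into growth of the table. The play maintains a vector of short hashes, one per variable. When $A$ reveals a variable, $B$ may have it hashed again with another function. If $A$ follows a solution, only one vector occurs for each choice of functions. Without a solution, $A$ must reveal two values for some variable, and a good new function turns one vector into two. The number of vectors then grows for as long as the functions are nearly injective. A second layer of hashing makes the set of $A$-states so small that this growth fills a fixed fraction of it.

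In Section~\ref{sec:sim} we treat $\unrhd$-winning $\star$-strategies, where even the logarithmic saving disappears. Polynomial time allows the ratio $\lceil\varepsilon w\rceil$, where $w\le n$ is the largest size of an antichain of $A$-states. Unless $\mathrm{FPT}=\mathrm{W[1]}$, it allows no ratio sublinear in the total number of states.

The hard games of Theorem~\ref{thm:main} have many more $B$-states than $A$-states, so that theorem is tight in $n$ and not in $|G|$. In Section~\ref{sec:other} we exclude the ratio $|G|/2^{(\log|G|)^\alpha}$ for every $\alpha>3/4$, under the randomised Exponential Time Hypothesis. The exact threshold in terms of $|G|$ remains open.

Several ingredients are borrowed. The algorithm is an instance of the partitioning method~\cite{Hal}. Hash families and codes were used to create gaps in parameterised reductions by Marx~\cite{Marx} and by Karthik, Laekhanukit and Manurangsi~\cite{KLM}. Our hash families are lossless expanders~\cite{CRVW}, and Section~\ref{sec:other} uses the standard self-composition of instances, as in~\cite{ABMP}. The contribution lies in the two constructions of games and in the growth argument.

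\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$. Logarithms are in base $2$.

\paragraph{Safety games and $\star$-strategies}
We use the definitions of~\cite{GGS}. A game $G=(V_A,V_B,E,I,\Bad)$ has a finite set of states $V=V_A\uplus V_B$, edges $E\subseteq(V_A\times V_B)\cup(V_B\times V_A)$, an initial state $I\in V_A$ and bad states $\Bad\subseteq V$. Every state has a successor. Games are given explicitly, and we put $n=|V_A|$ and $|G|=|V|+|E|$.

A \emph{$\star$-strategy} $\hs$ maps each $A$-state to one of its successors or to $\star$. The states not mapped to $\star$ form its \emph{support}, and their number is its \emph{size}. A \emph{strategy} is a $\star$-strategy with support $V_A$. The graph $G_{\hs}$ is obtained by keeping, at each state of the support, only the chosen outgoing edge. A strategy $\sigma$ is \emph{winning} if no bad state is reachable from $I$ in $G_\sigma$. A $\star$-strategy is \emph{winning} if all strategies that agree with it on its support are winning. Every simple path of $G_{\hs}$ is followed by one of these strategies. Hence $\hs$ is winning iff no bad state is reachable from $I$ in $G_{\hs}$. We only consider games that $A$ wins, and $\opt(G)$ is the least size of a winning $\star$-strategy.

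\paragraph{Approximation}
A \emph{ratio} is a nondecreasing function $\rho$ on the positive integers, with positive integer values, such that $\rho(m)$ is computable in time $m^{O(1)}$. An algorithm achieves the ratio $\rho(n)$ if it returns a solution of size at most $\rho(n)$ times the minimum. A randomised algorithm must do so with probability at least $2/3$.

\paragraph{Constraint systems}
A \emph{constraint system} $\Phi$ has $t\ge2$ variables with domain $[W]$, and a relation $R_e\subseteq[W]^e$ for each \emph{pair} $e$, that is, each two-element subset of $[t]$. A \emph{solution} is a vector $x\in[W]^t$ with $x|_e\in R_e$ for all $e$. We assume that no $R_e$ is empty and, after adding unused values, that $W\ge20$.

\paragraph{Complexity assumptions}
Deciding whether $\Phi$ has a solution is the multicoloured clique problem, which is W[1]-complete for the parameter $t$~\cite{DF}. Thus $\mathrm{FPT}\ne\mathrm{W[1]}$ says that no deterministic algorithm decides it in time $\varphi(t)W^{O(1)}$, for any function $\varphi$. The \emph{randomised W[1] hypothesis} says the same of randomised algorithms with bounded error.

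The \emph{randomised Exponential Time Hypothesis} (rETH) says that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c\nu})$. By~\cite{IPZ}, it implies the same statement for 3-colouring graphs with $\nu$ vertices. Splitting the vertices into $t$ groups turns such a graph into a constraint system with $W=3^{\lceil\nu/t\rceil}$: the relation $R_e$ lists the proper colourings of the union of two groups. So rETH implies the randomised W[1] hypothesis.

\section{Approximating succinct strategies}\label{sec:approx}

We study the optimisation version of the problem shown NP-complete in~\cite[Theorem~1]{GGS}.

\begin{problem}[\textsc{MinSizeStrat}]
Given a safety game $G$ won by $A$, find a winning $\star$-strategy of size $\opt(G)$.
\end{problem}

\begin{theorem}\label{thm:main}
Let $\rho$ be a ratio, and let $n$ denote the number of $A$-states.
\begin{enumerate}
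\item[(a)] A deterministic algorithm achieves the ratio $\rho(n)$ for \textsc{MinSizeStrat} in time $2^{n/\rho(n)}|G|^{O(1)}$. This is polynomial when $\rho(n)=\Omega(n/\log n)$.
\item[(b)] Assume the randomised W[1] hypothesis. If $\rho(n)=o(n/\log n)$, then no randomised algorithm achieves the ratio $\rho(n)$ in time $2^{o(n/\rho(n))}|G|^{O(1)}$. In particular, none does so in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}[of part (a)]
Let $U\subseteq V_A$. A winning $\star$-strategy remains winning when more moves are specified. So one with support inside $U$ exists iff $A$ wins the game in which the states of $V_A\setminus U$ are handed to $B$. The usual attractor computation, which does not need the players to alternate, decides this in polynomial time and produces a memoryless strategy on $U$.

Split $V_A$ into $\lceil n/\rho(n)\rceil$ blocks of at most $\rho(n)$ states. Test every union of blocks, and return the $\star$-strategy of a smallest successful union. An optimal support meets at most $\opt(G)$ blocks. Their union is successful and has at most $\rho(n)\opt(G)$ states. \qed
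\end{proof}

\paragraph{Why a parameterised assumption is used}
With $j\lceil\log n\rceil$ blocks, a union is described by $j\lceil\log n\rceil$ bits. Deciding whether a partial choice of blocks extends to a successful union of a given size is then in W[P] for the parameter $j$~\cite{FG}. If $\mathrm{FPT}=\mathrm{W[P]}$, a smallest successful union can be found in time $\varphi(j)|G|^c$. Trying each $j\le n$ for $|G|^{c+1}$ steps would then come within a factor $o(n/\log n)$ of the optimum. Excluding all such factors under $\mathrm{P}\ne\mathrm{NP}$ alone would therefore show that $\mathrm{P}\ne\mathrm{NP}$ implies $\mathrm{FPT}\ne\mathrm{W[P]}$.

\section{Games with a large gap}\label{sec:gap}

We now prove Theorem~\ref{thm:main}(b). After a lemma on hashing, we build a game from a constraint system and bound its optimum in two propositions.

\paragraph{Lossless families}
Functions $h_1,\dots,h_D\colon X\to[Q]$ form an \emph{$(M,\delta)$-lossless} family if
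\[
\frac1D\sum_{r=1}^D|h_r(S)|\ \ge\ (1-\delta)|S|
\qquad\text{for all $S\subseteq X$ with $|S|\le M$.}
\]
The following estimate is standard.

\begin{lemma}\label{lem:hash}
Let $0<\delta<1$ and $\Lambda>1$. If $Q\ge3\Lambda M/\delta$ and $\Lambda^{\delta D}\ge20|X|$, then $D$ independent uniformly random functions $X\to[Q]$ are $(M,\delta)$-lossless with probability at least $18/19$.
\end{lemma}
\begin{proof}
Fix $S$ of size $s$, with $1\le s\le M$, and reveal the $Ds$ values $h_r(x)$, $x\in S$, one at a time. Call a value a \emph{repeat} if the same function has already taken it. Then $\sum_r|h_r(S)|$ is $Ds$ minus the number of repeats. Given the earlier values, each value is a repeat with probability at most $M/Q$. With $m=\lceil\delta Ds\rceil$, the probability of at least $m$ repeats is at most
\[
\binom{Ds}{m}\Big(\frac MQ\Big)^m\le\Big(\frac{3M}{\delta Q}\Big)^m
\le\Lambda^{-\delta Ds}\le(20|X|)^{-s}.
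\]
There are at most $|X|^s$ sets of size $s$, and $\sum_{s\ge1}20^{-s}=1/19$. \qed
\end{proof}

\paragraph{Parameters}
Fix a constraint system $\Phi$ and an integer $M$ with $1\le M\le W^{1/(2t)}$. Let $P$ and $Q$ be the least powers of two with $P\ge36tW^{1/t}$ and $Q\ge36tM$, and put
\[
\delta=\frac1{6t},\qquad d=24t^2,\qquad
D=\lceil 6t\log(20P^t)\rceil,\qquad \kappa=d^t\binom t2 .
\]
Then $\kappa=t^{O(t)}$, $W\le P^t\le(72t)^tW$ and $\log W\le D\le t^{O(1)}\log W$. Among these numbers, only $Q$ depends on $M$. Draw independent uniformly random functions
\[
f_1,\dots,f_d\colon[W]\to[P]\qquad\text{and}\qquad g_1,\dots,g_D\colon[P]^t\to[Q].
\]
The draw is \emph{good} if $(f_j)$ is $(2M,\delta)$-lossless and $(g_r)$ is $(M,\delta)$-lossless. Lemma~\ref{lem:hash} applies to $(f_j)$ with $\Lambda=W^{1/(2t)}$, since $3\Lambda\cdot2M/\delta\le P$ and $\Lambda^{\delta d}=W^2\ge20W$. It applies to $(g_r)$ with $\Lambda=2$. So the draw is good with probability at least $17/19$.

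\paragraph{The game}
A \emph{sketch} is a couple $(J,z)\in[d]^t\times[P]^t$. It expresses that each variable $i$ has hash $z_i$ under the function $f_{J_i}$. An \emph{opening} is a tuple $(J,z,e,y)$ made of a sketch, a pair $e$ and an element $y\in R_e$ such that $f_{J_i}(y_i)=z_i$ for both $i\in e$. This opening \emph{announces} the sketches
\[
\big(J[i\leftarrow j],\ z[i\leftarrow f_j(y_i)]\big),\qquad i\in e,\ j\in[d],
\]
where $u[i\leftarrow a]$ is $u$ with coordinate $i$ replaced by $a$. Taking $j=J_i$ shows that it announces its own sketch $(J,z)$.

The game $G=G(\Phi,M)$ is defined as follows.
\begin{itemize}
\item The $A$-states are $I$ and the \emph{queries} $(J,e,r,c)$, where $J\in[d]^t$, $e$ is a pair, $r\in[D]$ and $c\in[Q]$.
\item The $B$-states are the openings and two states $\bad$ and $\all$. We set $\Bad=\{\bad\}$.
\item $I$ has an edge to every opening. The query $(J,e,r,c)$ has an edge to every opening $(J,z,e,y)$ with $g_r(z)=c$.
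\item An opening has an edge to $(J',e',r,g_r(z'))$ for every sketch $(J',z')$ that it announces, every pair $e'$ and every $r\in[D]$.
\item Every $A$-state has edges to $\bad$ and to $\all$. The state $\all$ has an edge to every $A$-state, and $\bad$ has an edge to $I$.
\end{itemize}
Player $A$ wins by always moving to $\all$. There are at most $\kappa P^tW^2$ openings, and $|E|\le2|V_A||V_B|$. Hence
\begin{equation}\label{eq:size}
n=1+\kappa DQ,\qquad |G|\le t^{O(t)}W^4,
\end{equation}
and $G$ can be built in time $t^{O(t)}W^{O(1)}$. The gap will be between
\[
k=1+\kappa D\qquad\text{and}\qquad K=DM/2 .
\]

\begin{proposition}[Completeness]\label{prop:comp}
If $\Phi$ has a solution, then $\opt(G)\le k$ for every draw.
\end{proposition}
\begin{proof}
Let $x$ be a solution, and put $z^J=(f_{J_i}(x_i))_{i\in[t]}$ for $J\in[d]^t$. Call the openings $(J,z^J,e,x|_e)$ and the $\kappa D$ queries $(J,e,r,g_r(z^J))$ \emph{honest}. Map $I$ to any honest opening, each honest query to the honest opening with the same $J$ and $e$, and the other queries to $\star$. An honest opening only announces sketches of the form $(J',z^{J'})$, so all its successors are honest queries. Thus only $I$ and honest states are reachable. \qed
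\end{proof}

\begin{proposition}[Soundness]\label{prop:sound}
Suppose that $\Phi$ has no solution and that the draw is good. Then, for every winning $\star$-strategy $\hs$, at least $K$ queries are reachable in $G_{\hs}$. In particular, $\opt(G)\ge K$.
\end{proposition}
\begin{proof}
Throughout, `reachable' means reachable from $I$ in $G_{\hs}$. Every reachable $A$-state is in the support, since it has an edge to $\bad$ in $G$. So the second claim follows from the first. If $\all$ is reachable, then so are all $\kappa DQ\ge K$ queries. We may thus assume that $\hs$ maps every reachable $A$-state to an opening.

For $J\in[d]^t$, let
\[
L_J=\{z\mid\text{some reachable opening announces }(J,z)\}.
\]
Choose $J$ such that $\mu=|L_J|$ is largest. Since $\hs(I)$ is an opening, $\mu\ge1$. It suffices to prove that $\mu>M$. Indeed, take then $S\subseteq L_J$ of size $M$ and any pair $e$. The queries $(J,e,r,g_r(z))$ with $r\in[D]$ and $z\in S$ are reachable, and their number is $\sum_r|g_r(S)|\ge(1-\delta)DM\ge K$.

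Suppose that $\mu\le M$. In three steps, we find a set $L_{J'}$ larger than $L_J$.

\smallskip\noindent\textbf{Step 1: most sketches are opened at every pair.}
By losslessness, there is $r$ with $|g_r(L_J)|\ge(1-\delta)\mu$. Let $L$ be the set of those $z\in L_J$ whose image under $g_r$ is shared with no other element of $L_J$. Then $|g_r(L_J)|\le|L|+(\mu-|L|)/2$, so
\[
|L|\ge(1-2\delta)\mu .
\]
Let $z\in L$ and let $e$ be a pair. The query $(J,e,r,g_r(z))$ is reachable, and $\hs$ maps it to an opening $(J,z',e,y)$ with $g_r(z')=g_r(z)$. This opening is reachable and announces $(J,z')$. Hence $z'\in L_J$, and so $z'=z$. For every $z\in L$ and every $e$, we have found a reachable opening $(J,z,e,y^{z,e})$.

\smallskip\noindent\textbf{Step 2: some variable often receives two values.}
For $z\in L$ and $i\in[t]$, let $Y_i(z)=\{y^{z,e}_i\mid e\ni i\}$. These sets are nonempty. If $Y_1(z),\dots,Y_t(z)$ were all singletons, their elements would form a solution of $\Phi$. So each $z\in L$ has a variable with at least two values, as in the example of the introduction. Fix $i$ such that $|Y_i(z)|\ge2$ for at least $|L|/t$ elements $z\in L$.

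For each $z\in L$, select two elements of $Y_i(z)$ if possible, and one otherwise. Let $T$ be the set of couples $(z_{-i},a)$, where $a$ is selected for $z$ and $z_{-i}$ is $z$ without coordinate $i$. Such a couple determines $z$, because $z_i=f_{J_i}(a)$. Therefore
\[
(1+1/t)|L|\le|T|\le2M .
\]

\smallskip\noindent\textbf{Step 3: a new hash function keeps these values apart.}
For $u\in[P]^{t-1}$, let $T_u=\{a\mid(u,a)\in T\}$. Apply the losslessness of $(f_j)$ to each $T_u$ and sum over $u$. This gives an index $j$ with
\[
\sum_u|f_j(T_u)|\ge(1-\delta)|T|.
\]
If $a$ is selected for $z$, then a reachable opening announces $(J',z[i\leftarrow f_j(a)])$, where $J'=J[i\leftarrow j]$. The sum above counts the distinct vectors $z[i\leftarrow f_j(a)]$ obtained in this way. Hence
\[
|L_{J'}|\ \ge\ (1-\delta)(1-2\delta)\Big(1+\frac1t\Big)\mu
\ \ge\ \Big(1-\frac1{2t}\Big)\Big(1+\frac1t\Big)\mu\ >\ \mu,
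\]
since $t\ge2$. This contradicts the choice of $J$. \qed
\end{proof}

For fixed $t$ and the largest allowed $M$, the two propositions separate $\opt(G)=O(\log n)$ from $\opt(G)=\Omega(n)$. Smaller values of $M$ give the rest of the trade-off.

\begin{proof}[of Theorem~\ref{thm:main}(b)]
Suppose that an algorithm achieves the ratio $\rho(n)=o(n/\log n)$ in time $2^{a(n)}|G|^{c}$, where $a(n)=o(n/\rho(n))$. We use it to decide whether a constraint system $\Phi$ has a solution. Below, $O_t$ and $\Theta_t$ hide factors that depend on $t$ only.

Let $n_M$ be the number of $A$-states of $G(\Phi,M)$. By~\eqref{eq:size}, it does not depend on the draw, it is nondecreasing in $M$, and $n_M=\Theta_t(M\log W)$. Search for the least positive integer $M\le W^{1/(2t)}$ such that
\begin{equation}\label{eq:M}
M>4\kappa\,\rho(n_M).
\end{equation}
For fixed $t$ and $M=\lfloor W^{1/(2t)}\rfloor$, we have $n_M/\log n_M=\Theta_t(M)$, so $\rho(n_M)=o(M)$ as $W\to\infty$. The search therefore fails only when $W$ is bounded by a function of $t$. In that case we solve $\Phi$ by brute force.

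Otherwise, build $G=G(\Phi,M)$, put $n=n_M$ and run the algorithm. Accept iff it returns a winning $\star$-strategy of size less than $K$. If $\Phi$ has a solution, Proposition~\ref{prop:comp} and~\eqref{eq:M} give
\[
\rho(n)\opt(G)\le2\kappa D\rho(n)<DM/2=K,
\]
so we accept with probability at least $2/3$. If it has none, Proposition~\ref{prop:sound} shows that we accept with probability at most $2/19$.

It remains to bound the time. By~\eqref{eq:M} we have $M\ge2$, and by minimality
\[
M/2\le M-1\le4\kappa\,\rho(n_{M-1})\le4\kappa\,\rho(n).
\]
Thus $n/\rho(n)=O_t(\log W)$. Since $n\ge\log W$ tends to infinity with $W$, we get $a(n)\le\log W$ once $W$ exceeds some function of $t$. So $2^{a(n)}=O_t(W)$. With~\eqref{eq:size}, the total time is $\varphi(t)W^{O(1)}$ for some function $\varphi$ and an exponent independent of $t$. This contradicts the randomised W[1] hypothesis. \qed
\end{proof}

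\section{Structured games and antichain strategies}\label{sec:sim}

\paragraph{Simulations and $\unrhd$-winning $\star$-strategies}
We recall the definitions of~\cite{GGS}. A \emph{turn-based alternating simulation} (tba-simulation) is a partial order ${\unrhd}\subseteq V_A^2\cup V_B^2$ with the following properties whenever $u\unrhd v$ and $u\notin\Bad$:
\begin{enumerate}
\item[(i)] if $u\in V_A$, each successor $u'$ of $u$ satisfies $u'\unrhd v'$ for some successor $v'$ of $v$;
\item[(ii)] if $u\in V_B$, each successor $v'$ of $v$ satisfies $u'\unrhd v'$ for some successor $u'$ of $u$;
\item[(iii)] $v\notin\Bad$.
\end{enumerate}
Let $\hs$ have support $S$. We say that an edge $(v,v')$ leaving an $A$-state is \emph{permitted} in each of these cases:
\begin{itemize}
\item $v\in S$ and $v'=\hs(v)$;
\item $v\notin S$, and some $u\in S$ satisfies $u\unrhd v$ and $\hs(u)\unrhd v'$;
\item no $u\in S$ satisfies $u\unrhd v$.
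\end{itemize}
The \emph{$\unrhd$-concretisations} of $\hs$ are the strategies that use only permitted edges, and $\hs$ is \emph{$\unrhd$-winning} if they are all winning. Let $\opt_\unrhd(G)$ be the least size of such a $\star$-strategy, and let $w$ be the largest size of an antichain of $A$-states.

By~\cite[Theorem~2]{GGS}, restricting a winning strategy $\sigma$ to the $\unrhd$-maximal elements among the $A$-states reachable in $G_\sigma$ gives a $\unrhd$-winning $\star$-strategy. Its size is at most $w$, so it is within a factor $w$ of any nonzero optimum. Since $w\le n\le|V|$, the next theorem says that only the constant in this guarantee can be improved, unless $\mathrm{FPT}=\mathrm{W[1]}$.

\begin{theorem}\label{thm:sim}
Consider the problem of finding a smallest $\unrhd$-winning $\star$-strategy, given a game and a tba-simulation as a list of pairs of states. Let $\varepsilon>0$.
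\begin{enumerate}
\item[(a)] The ratio $\lceil\varepsilon w\rceil$ can be achieved in polynomial time.
\item[(b)] Unless $\mathrm{FPT}=\mathrm{W[1]}$, no deterministic polynomial-time algorithm achieves a ratio $\rho(|V|)=o(|V|)$.
\item[(c)] Approximation within a factor $|V|^{1-\varepsilon}$ is NP-hard.
\end{enumerate}
\end{theorem}

The lower bounds use the fact that one stored line can determine the moves at many smaller states. These moves can spell out a whole codeword.

\begin{proposition}\label{prop:sim}
Given a constraint system $\Phi$ and a power of two $\ell\ge W^2$, put $\tau=\binom t2$. In deterministic time $(t\ell)^{O(1)}$, one can build a game $H$ won by $A$, with at most $18\tau\ell$ states, and a tba-simulation $\unrhd$ for $H$. If $\Phi$ has a solution, then $\opt_\unrhd(H)\le\tau$; otherwise $\opt_\unrhd(H)\ge\ell/2$.
\end{proposition}
\begin{proof}
Write $\ell=2^m$ and identify $[W]$ with a subset of $\mathbb F_2^m$. A \emph{claim} is a tuple $q=(e,i,p,b)$, where $e$ is a pair, $i\in e$, $p\in\mathbb F_2^m$ and $b\in\mathbb F_2$. There are $4\tau\ell$ claims.

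The $A$-states are a state $s_e$ for each pair and three states $q,q^+,q^-$ for each claim, with $I=s_{\{1,2\}}$. The $B$-states are $\ok$, $\bad$, a state $\fail_q$ for each claim, and the couples $(e,y)$ with $y\in R_e$. Only $\bad$ is a bad state. In total there are at most $\tau+16\tau\ell+2+\tau W^2\le18\tau\ell$ states. The edges are:
\begin{itemize}
\item from $s_e$ to each $(e,y)$ with $y\in R_e$;
\item from $(e,y)$ to every $s_{e'}$, to every $q^+$, and to every claim $(e',i,p,\langle y_i,p\rangle)$ with $i\in e\cap e'$;
\item from $q$ to $\ok$ and $\fail_q$, from $\fail_q$ to $q^-$, and from $q^-$ to $\ok$ and $\bad$;
\item from $q^+$ to $\ok$, and from $\ok$ and $\bad$ to $I$.
\end{itemize}
Player $A$ wins by never moving to $\bad$. The strict comparisons of the order are
\[
\begin{array}{ll}
s_e\rhd q&\text{ for }q=(e,i,p,b),\\
q^+\rhd q^-&\text{ for every claim }q,\\
(e,y)\rhd\ok&\text{ for every }(e,y),\\
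(e,y)\rhd\fail_q&\text{ for }q=(e,i,p,b)\text{ with }b\ne\langle y_i,p\rangle .
\end{array}
\]
No state occurs both on the left and on the right, so $\unrhd$ is a partial order. Condition~(i) holds for the first two lines, by answering with $\ok$. Condition~(ii) holds for the last two, because $I$ and $q^+$ are successors of $(e,y)$. Condition~(iii) holds because $\bad$ is comparable only to itself.

Suppose that $x$ is a solution. Map each $s_e$ to $(e,x|_e)$ and all other $A$-states to $\star$. Under any $\unrhd$-concretisation, every reachable claim $q=(e,i,p,b)$ satisfies $b=\langle x_i,p\rangle$, so its edge to $\fail_q$ is not permitted. Hence no state $q^-$ is reached, and neither is $\bad$. This gives $\opt_\unrhd(H)\le\tau$.

Now suppose that there is no solution, and let $\hs$ be $\unrhd$-winning, with support $S$. Extend it to a strategy $\sigma$ as follows. At $s_e\notin S$, choose any successor; this is permitted because $s_e$ is maximal. At the other $A$-states outside $S$, move to $\fail_q$ or $\bad$ if there is a permitted edge of this kind. Otherwise move to $\ok$, which is always permitted there. Then $\sigma$ is a $\unrhd$-concretisation, so it is winning.

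Write $\sigma(s_e)=(e,y^e)$. All these states are reachable under $\sigma$. As there is no solution, there are pairs $e,e'$ and $i\in e\cap e'$ with $y^e_i\ne y^{e'}_i$. Exactly $\ell/2$ vectors $p$ satisfy $\langle y^e_i,p\rangle\ne\langle y^{e'}_i,p\rangle$. For each of them, the claim $q=(e',i,p,\langle y^e_i,p\rangle)$ is reachable.

Assume that none of $q,q^+,q^-$ is in $S$. The edge from $q$ to $\fail_q$ is permitted: either $s_{e'}\notin S$, or $\hs(s_{e'})=(e',y^{e'})\rhd\fail_q$. The edge from $q^-$ to $\bad$ is permitted as well. So $\sigma$ loses, a contradiction. Thus $S$ meets $\ell/2$ disjoint triples of states. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sim}]
(a) A $\star$-strategy is $\unrhd$-winning iff some $A$-state has no permitted edge, or no bad state is reachable along permitted edges and edges of $B$. This can be tested in polynomial time. Test all $\star$-strategies of size at most $1/\varepsilon$, and return a smallest successful one if there is any. Otherwise $\opt_\unrhd(G)>1/\varepsilon$, and the antichain strategy has size at most $w\le\varepsilon w\cdot\opt_\unrhd(G)$.

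(b) Apply Proposition~\ref{prop:sim} with $W^2\le\ell<2W^2$. If $\tau\rho(18\tau\ell)<\ell/2$, the approximation algorithm decides whether $\Phi$ has a solution. Otherwise $\ell$, and hence $W$, is bounded by a function of $t$, and we use brute force. The total time is $\varphi(t)W^{O(1)}$.

(c) Write 3-colouring of a graph with $t$ vertices as a constraint system with $W=20$. Take $t^a\le\ell<2t^a$ for a constant $a$. The gap is $\ell/(2\tau)\ge t^{a-2}$, while $|V|\le18t^{a+2}$. For large enough $a$, the gap exceeds $|V|^{1-\varepsilon}$. \qed
\end{proof}

\section{Other measures of size}\label{sec:other}

\paragraph{Reachable states}
The \emph{density} of a strategy $\sigma$ is the number of $A$-states reachable in $G_\sigma$~\cite{Ehl,EM}. Theorem~\ref{thm:main} also holds for minimising the density of a winning strategy. For part~(a), test a set $U$ by declaring the $A$-states outside $U$ bad. For part~(b), recall that every $A$-state of $G(\Phi,M)$ has an edge to $\bad$. A winning $\star$-strategy of this game therefore extends to a winning strategy whose density is at most its size. Conversely, a winning strategy restricted to its reachable $A$-states is a winning $\star$-strategy. So the two problems coincide on these games.

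\paragraph{The size of the whole arena}
With blocks of size $\lceil n/\log|G|\rceil$, the algorithm of Section~\ref{sec:approx} runs in polynomial time and comes within a factor $O(|G|/\log|G|)$ of the optimum. Composing our games gives a lower bound close to this.

\begin{theorem}\label{thm:total}
Assume rETH and let $3/4<\alpha<1$. No randomised polynomial-time algorithm approximates \textsc{MinSizeStrat} within a factor $|G|/2^{(\log|G|)^\alpha}$.
\end{theorem}
\begin{proof}
Let $G_1=G=G(\Phi,M)$. To obtain $G_{s+1}$, take $G$ and add a private copy of $G_s$, with its bad states, for each query $v$. Every $B$-state of $G$ that has an edge to $v$ also gets an edge to the initial state of this copy. No edge leaves a copy, and $A$ still wins. From $(n-1)|G_s|\le|G_{s+1}|\le2|G|+n|G_s|$ we get
\[
(n-1)^s\le|G_s|\le3n^{s-1}|G|.
\]

If $\Phi$ has a solution, play as in Proposition~\ref{prop:comp} in $G$, and recursively in the copies of the $k-1$ honest queries. Since $k+(k-1)k^s\le k^{s+1}$, induction gives $\opt(G_s)\le k^s$.

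Suppose that $\Phi$ has no solution and that the draw is good. A winning $\star$-strategy of $G_{s+1}$ restricts to one of $G$. By Proposition~\ref{prop:sound}, it reaches at least $K$ queries. It then also reaches their copies of $G_s$, and must win in each. By induction, $\opt(G_s)\ge K^s$.

Put $N=|G_s|$ and $\Gamma=(K/k)^s$. Since $nk/K\le t^{O(t)}\log W$, we have
\[
N/\Gamma\le3|G|\,(nk/K)^s\le3|G|\,\big(t^{O(t)}\log W\big)^s .
\]
Now let $\Phi$ encode 3-colouring of a graph with $\nu$ vertices, and choose
\[
t=\lceil\nu^{1/4}\rceil,\qquad W=3^{\lceil\nu/t\rceil},\qquad
M=\lfloor W^{1/(2t)}\rfloor,\qquad s=\lceil\sqrt\nu/\log\nu\rceil .
\]
Then $\log|G|=O(\nu^{3/4})$ and $\log n=\Theta(\sqrt\nu)$, so $\log N=\Theta(\nu/\log\nu)$. Moreover, $\log(N/\Gamma)=O(\nu^{3/4})=o((\log N)^\alpha)$. For large $\nu$, the gap $\Gamma$ thus exceeds $N/2^{(\log N)^\alpha}$. An algorithm as in the statement, run on $G_s$, would decide 3-colouring with bounded error in time $N^{O(1)}=2^{o(\nu)}$, contrary to rETH. \qed
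\end{proof}

\end{document}
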